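# SHIFTED SEMIDEFINITENESS CONDITIONS FOR THE EXISTENCE OF SEARCH DIRECTIONS IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the symmetrized Newton system of semidefinite programming at positive definite iterates $X,S$, with any invertible scaling matrix $P$ and linearly independent constraints. Todd, Toh, and Tütüncü proved that it has a unique solution if the symmetrized product $H_P(XS)$ is positive semidefinite. We show that semidefiniteness is needed only after the scaled iterates have been shifted by multiples of the identity. There are at most $n$ pairs of shifts. They are determined by the Nesterov-Todd scaling point, and each has geometric mean $(\sqrt2-1)\lambda_{\min}(XS)^{1/2}$. The constant $\sqrt2-1$ is optimal. With the constant 1, the same condition is necessary if unique solvability for all constraints is to survive certain borderings of the iterates by one row and column. One consequence is that the direction exists, in every dimension, if the commutator of the scaled iterates has spectral norm below $8\lambda_{\min}(XS)$. Another is a condition for inexact Nesterov-Todd scalings, again with an optimal constant.

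**Key words.** semidefinite programming, Newton direction, Monteiro-Zhang family, Nesterov-Todd scaling.

**AMS subject classifications.** 90C22, 90C51, 15A45

## 1. Introduction.

This paper is concerned with the question of when a primal-dual interior-point method for semidefinite programming (SDP) has a well-defined search direction. The primal problem is

$$(SDP)\qquad \min\{C\bullet X:\ A_i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\},\tag{1}$$

where all matrices are real, symmetric and of order $n$, and the $A_i$ are linearly independent. Its dual is

$$(SDD)\qquad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.\tag{2}$$

Following Monteiro [6] and Y. Zhang [16], choose an invertible matrix $P$ and put

$$H_P(Y):=\tfrac12\big(PYP^{-1}+P^{-T}Y^TP^T\big).\tag{3}$$

At an iterate with $X,S\succ0$, the search direction is sought among the solutions, with $\Delta X$ and $\Delta S$ symmetric, of

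$$A_i\bullet\Delta X=b_i-A_i\bullet X,\qquad i=1,\dots,m,\tag{4-a}$$

$$\sum_i\Delta y_iA_i+\Delta S=C-S-\sum_iy_iA_i,\tag{4-b}$$

$$H_P(\Delta X\,S+X\,\Delta S)=\sigma\mu I-H_P(XS).\tag{4-c}$$

Here $\mu:=X\bullet S/n$ and $\sigma\in[0,1]$. The choice $P=I$ gives the direction of Alizadeh, Haeberly, and Overton (AHO) [1]. Let $W\succ0$ be the scaling point, defined by $WSW=X$. Any $P$ with $P^TP=W^{-1}$ gives the Nesterov-Todd (NT) direction [10]; see [14, Theorem 3.5].

In contrast to linear programming, the system (4) can be singular. By a *triple* $(X,S,P)$ we always mean one with $X,S\succ0$ and $P$ invertible. We call it *regular* if (4) has a unique solution for every $m$ and all linearly independent $A_1,\dots,A_m$.

Shida, Shindoh, and Kojima [11] showed that $(X,S,I)$ is regular if $XS+SX\succeq0$. Todd, Toh, and Tütüncü [14, Theorem 3.1] proved regularity for any $P$ such that $H_P(XS)\succeq0$. A condition of another kind is due to Monteiro and Zanjácomo [8] (see also Monteiro [7]), who require $\|S^{1/2}XS^{1/2}-\nu I\|\le\nu/2$ for some $\nu>0$. The work closest to ours is that of Tunçel and Wolkowicz [15], who strengthen both conditions and give characterizations of existence and uniqueness for the underlying matrix equations.

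Our aim is a sufficient condition, in terms of matrices of order $n$, that comes with a converse. Put

$$\hat X:=PXP^T,\quad \hat S:=P^{-T}SP^{-1},\quad \hat W:=PWP^T,\quad H:=H_P(XS),\quad\gamma:=\lambda_{\min}(XS)^{1/2}.$$

For $\beta\ge0$ and $w>0$ define the shifted product

$$N_\beta(w):=H_I\big((\hat X+\beta wI)(\hat S+\beta w^{-1}I)\big)=H+\beta\,(w^{-1}\hat X+w\hat S)+\beta^2I.\tag{5}$$

Let $\beta_*$ be the least $\beta\ge0$ for which $N_\beta(w)\succeq0$ at every eigenvalue $w$ of $\hat W$. The hypothesis $H\succeq0$ of [14] says that $\beta_*=0$.

Call the triple *stably regular* if it is regular and so is the bordered triple $(X\oplus\gamma w,\ S\oplus\gamma w^{-1},\ P\oplus1)$, for each eigenvalue $w$ of $\hat W$. Our main result is that

$$\beta_*\le(\sqrt2-1)\gamma\quad\Longrightarrow\quad\text{stably regular}\quad\Longrightarrow\quad\beta_*<\gamma,\tag{6}$$

and that neither constant can be improved. We do not claim that $\beta_*<\gamma$ follows from regularity alone. However, the conditions of [8, 11, 14] stated above are unaffected by such a bordering. The second implication limits what any condition with this invariance can achieve.

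We derive three simpler tests. A triple is regular if any one of the following holds:

$$H\succeq-\gamma^2I,\qquad \|\hat X\hat S-\hat S\hat X\|<8\gamma^2,\qquad \Big(\sqrt{\kappa(XS)}-1\Big)\Big(\sqrt{\kappa(\hat W)}-1\Big)<2\sqrt2 .$$

The constants in the first and third tests are optimal. The best constant in the second lies between 8 and 24, and we have not determined it. We also show that our general criterion certifies triples that no condition on the matrix $PXSP^{-1}$ alone can certify. This applies, in particular, to every condition on the eigenvalues of $XS$ and $H$.

Section 2 expresses (4) as a perturbation of the NT system. Section 3 bounds the perturbation, proves (6), and shows that the constants are optimal. Section 4 treats particular classes of scalings. An estimate for a Hadamard product is proved in an appendix.

We write $G\bullet K:=\mathbf{Tr}\,G^TK$, with associated norm $\|\cdot\|_F$, and $\|\cdot\|$ for the Euclidean and spectral norms. The set of eigenvalues of $G$ is $\Lambda(G)$. When they are positive, $\kappa(G)$ is the ratio of the largest to the smallest. The space of symmetric matrices is $S\mathbb R^{n\times n}$.

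## 2. The Newton equation in the Nesterov-Todd scaling.

### 2.1. Scaled quantities.

Since $\hat W\hat S\hat W=\hat X$, we may define $V\succ0$ by

$$V:=\hat W^{-1/2}\hat X\hat W^{-1/2}=\hat W^{1/2}\hat S\hat W^{1/2},\qquad\text{so that}\quad \hat X\hat S=\hat W^{1/2}V^2\hat W^{-1/2}.\tag{7}$$

This is the symmetric scaling used in [13, 14]. Note that $\gamma=\lambda_{\min}(V)$. Any two positive definite matrices $W,V$ arise in this way, from the triple $(W^{1/2}VW^{1/2},W^{-1/2}VW^{-1/2},I)$.

For $Y\succ0$, define operators on $\mathbb R^{n\times n}$ by $\mathcal L_YK:=YK+KY$ and $\mathcal C_YK:=YK-KY$. Put

$$\mathcal T:=\mathcal L_{\hat W}^{-1}\mathcal C_{\hat W},\qquad \mathcal M:=\mathcal L_V^{-1}\mathcal T\mathcal C_V .$$

In an orthonormal eigenbasis of $\hat W$, the operator $\mathcal T$ multiplies the $(i,j)$ entry by $(w_i-w_j)/(w_i+w_j)$. The operators $\mathcal L_V,\mathcal C_V,\mathcal T$ are self-adjoint, and the last two interchange symmetric and skew-symmetric matrices. Thus $\mathcal M$ maps $S\mathbb R^{n\times n}$ to itself. Let $\omega$ be its norm on that space. Passing to the adjoint gives

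$$\omega=\max_{0\ne K\in S\mathbb R^{n\times n}}\frac{\|\mathcal C_V\mathcal TK\|_F}{\|\mathcal L_VK\|_F}.\tag{8}$$

Let $R:=\hat W^{-1/2}P$, so that $R^TR=W^{-1}$ and $RXR^T=R^{-T}SR^{-1}=V$. The scaled directions are $D_X:=R\,\Delta X\,R^T$ and $D_S:=R^{-T}\Delta S\,R^{-1}$.

**LEMMA 2.1.** *Equation (4-c) is equivalent to*

$$(D_X+D_S)-\mathcal M(D_X-D_S)=\sigma\mu V^{-1}-V.\tag{9}$$

*The two equations remain equivalent when both right-hand sides are replaced by zero.*

*Proof.* Put $Y:=D_XV+VD_S+V^2-\sigma\mu I$. Since $P=\hat W^{1/2}R$, equation (4-c) says that $H_{\hat W^{1/2}}(Y)=0$. Multiplying on both sides by $\hat W^{1/2}$ turns this into $\hat WY+Y^T\hat W=0$, that is,

$$(Y+Y^T)+\mathcal T(Y-Y^T)=0.$$

Now $Y+Y^T=\mathcal L_V(D_X+D_S+V-\sigma\mu V^{-1})$ and $Y-Y^T=-\mathcal C_V(D_X-D_S)$. Applying $\mathcal L_V^{-1}$ gives (9). For the homogeneous equations, omit $V^2-\sigma\mu I$ from $Y$. □

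Comparing the symmetric and skew-symmetric parts of the scaled Newton equation is an established device; compare [7, 8].

### 2.2. Regularity and the distance to the NT direction.

As in [14], let $E$ and $F$ be the operators $\Delta X\mapsto H_P(\Delta X\,S)$ and $\Delta S\mapsto H_P(X\,\Delta S)$ on $S\mathbb R^{n\times n}$. The first is invertible, since $E\,\Delta X=\frac12\mathcal L_{\hat S}(P\,\Delta X\,P^T)$.

In the next lemma, the implication from (b) to (a) is part of [14, Theorem 3.1]. Its converse is elementary and is not claimed as new; see [15] for characterizations of this kind.

**LEMMA 2.2.** *The following are equivalent:*

(a) *the triple is regular;*

(b) *$E^{-1}F$ is positive definite, though possibly nonsymmetric;*

(c) *$\omega<1$.*

*If they fail, then (4) is singular for a suitable single constraint.*

*Proof.* The solutions of $E\,\Delta X+F\,\Delta S=0$ are parametrized bijectively by $\Delta S$. By Lemma 2.1, they are also parametrized bijectively by $D:=D_X-D_S$. They satisfy

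$$-4\,\Delta S\bullet E^{-1}F\,\Delta S=4\,\Delta X\bullet\Delta S=4\,D_X\bullet D_S=\|\mathcal MD\|_F^2-\|D\|_F^2.\tag{10}$$

Hence (b) and (c) are equivalent.

A solution of the homogeneous form of (4) has $\Delta X\bullet\Delta S=0$. Under (c), equation (10) gives $D=0$. Then $\Delta X=\Delta S=0$, and $\Delta y=0$ by linear independence. The system is square, so (a) follows.

Suppose that $\omega\ge1$. The right side of (10) is negative at $D=I$, because $\mathcal MI=0$. It is nonnegative at some $D_1\neq0$, which cannot be a multiple of $I$. It therefore vanishes at a nonzero $D$ on the segment from $I$ to $D_1$. The corresponding pair has $\Delta S\ne0$ and $\Delta X\bullet\Delta S=0$. It solves the homogeneous system with $m=1$, $A_1:=\Delta S$ and $\Delta y:=-1$. □

The NT direction is defined by (4-a), (4-b) and $W^{-1}\Delta X\,W^{-1}+\Delta S=\sigma\mu X^{-1}-S$. Its scaled form $(D_X^0,D_S^0)$ thus satisfies (9) with $\mathcal M$ deleted. The number $\omega$ controls the distance between the two directions.

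**THEOREM 2.3.** *If $\omega<1$, the solution of (4) and the NT direction, for the same iterate and the same $\sigma$, satisfy*

$$\big(\|D_X-D_X^0\|_F^2+\|D_S-D_S^0\|_F^2\big)^{1/2}\le\frac{\omega}{1-\omega}\,\|D_X^0-D_S^0\|_F .$$

*At a feasible iterate the last norm equals $\|\sigma\mu V^{-1}-V\|_F$.*

*Proof.* Put $G_X:=D_X-D_X^0$ and $G_S:=D_S-D_S^0$, and let $d$ be the left side. Equations (4-a) and (4-b) give $G_X\bullet G_S=0$, so $\|G_X\pm G_S\|_F=d$. By (9),

$$G_X+G_S=\mathcal M(G_X-G_S)+\mathcal M(D_X^0-D_S^0).$$

Hence $d\le\omega d+\omega\|D_X^0-D_S^0\|_F$. At a feasible iterate $D_X^0\bullet D_S^0=0$, which gives the last assertion. □

If $P^TP=W^{-1}$, then $\hat W=I$ and $\omega=0$, and we recover [14, Theorem 3.5].

## 3. Conditions for a unique search direction.

### 3.1. An inequality with two weights.

Formula (8) involves an operator on a space of dimension $n(n+1)/2$. We reduce it to matrices of order $n$ by means of the Cayley transforms

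$$\Theta_w:=(\hat W-wI)(\hat W+wI)^{-1},\qquad w>0.$$

These are symmetric and have norm less than one.

**THEOREM 3.1.** *Let $p$ and $g$ be real functions on $\Lambda(V)$ such that*

$$(u-v)^2\le p(u)+p(v),\qquad g(u)+g(v)\le(u+v)^2\qquad\text{for all }u,v\in\Lambda(V).\tag{11}$$

*Suppose that $\tau\ge0$ and*

$$\Theta_w\,p(V)\,\Theta_w\preceq\tau^2g(V)\qquad\text{for all }w\in\Lambda(\hat W).\tag{12}$$

*Then $\omega\le\tau$. If (12) holds with $\prec$, then $\omega<\tau$.*

*Proof.* Let $K\ne0$ be symmetric, and put $B:=\mathcal TK$, which is skew-symmetric. In an orthonormal eigenbasis of $V$ we have $B_{ij}^2=B_{ji}^2$ and $K_{ij}^2=K_{ji}^2$. Thus (11) gives

$$\|\mathcal C_VB\|_F^2=\sum_{i,j}(v_i-v_j)^2B_{ij}^2\le2\,\mathbf{Tr}\,B^Tp(V)B,$$

$$\|\mathcal L_VK\|_F^2=\sum_{i,j}(v_i+v_j)^2K_{ij}^2\ge2\,\mathbf{Tr}\,Kg(V)K.$$

We evaluate these traces in an orthonormal eigenbasis $q_1,\dots,q_n$ of $\hat W$, with $\hat Wq_j=w_jq_j$. Applying the equation $\hat WB+B\hat W=\hat WK-K\hat W$ to $q_j$ gives $Bq_j=\Theta_{w_j}Kq_j$. Hence

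$$\mathbf{Tr}\,B^Tp(V)B=\sum_j(Kq_j)^T\Theta_{w_j}p(V)\Theta_{w_j}(Kq_j)\le\tau^2\,\mathbf{Tr}\,Kg(V)K.$$

The inequality is strict if (12) is, because some $Kq_j$ is nonzero. Both conclusions now follow from (8). □

To interpret (12), fix $w>0$ and put

$$Z:=(\hat W/w)^{1/2},\qquad J:=\tfrac12(Z+Z^{-1}).$$

Then $J\Theta_w=\Theta_wJ=\frac12(Z-Z^{-1})$. For symmetric $Y$, expansion gives

$$J(Y-\Theta_wY\Theta_w)J=H_Z(Y),\qquad J(Y+\Theta_wY\Theta_w)J=\tfrac12(ZYZ+Z^{-1}YZ^{-1}).\tag{13}$$

By (7), $H_Z(V^2)=H$, $ZVZ=w^{-1}\hat X$ and $Z^{-1}VZ^{-1}=w\hat S$. Use the first identity with $Y=V^2+\beta^2I$ and the second with $Y=2\beta V$. Adding them, we obtain

$$N_\beta(w)=J\big[(V+\beta I)^2-\Theta_w(V-\beta I)^2\Theta_w\big]J.\tag{14}$$

When $p=g$ and $\tau=1$, condition (12) reduces by (13) to $H_Z(p(V))\succeq0$, which does not depend on $w$. The weight $p(v)=v^2$ gives the condition $H\succeq0$. Constant weights give conditions on $\Lambda(XS)$ alone, and $p=g=2\gamma^2$ covers the neighborhood of [8]. The results below come from taking two different weights, namely

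$$p(v):=(v-\gamma)^2,\qquad g(v):=(v+\gamma)^2-2\gamma^2.\tag{15}$$

For these, the slack in each inequality of (11) is $2(u-\gamma)(v-\gamma)\ge0$. This is McCormick's lower estimate for the product $uv$ [5]. From now on $p$ and $g$ are given by (15).

### 3.2. Shifted semidefiniteness.

Define

$$M(w):=H+\gamma\,(w^{-1}\hat X+w\hat S)-\frac{\gamma^2}{2}\,(w^{-1}\hat W+w\hat W^{-1}).\tag{16}$$

Since $2J^2=I+\frac12(Z^2+Z^{-2})$, equation (14) shows that

$$M(w)=N_\gamma(w)-2\gamma^2J^2=J\big[g(V)-\Theta_wp(V)\Theta_w\big]J.\tag{17}$$

**THEOREM 3.2.** *Let $X,S\succ0$ and let $P$ be invertible. Each of the following statements implies the next:*

(a) *$H_P(XS)\succeq-\lambda_{\min}(XS)\,I$;*

(b) *$N_\beta(w)\succeq0$ for all $w\in\Lambda(\hat W)$, where $\beta=(\sqrt2-1)\gamma$;*

(c) *$M(w)\succ0$ for all $w\in\Lambda(\hat W)$;*

(d) *$E^{-1}F$ is positive definite, and (4) has a unique solution for all linearly independent $A_1,\dots,A_m$.*

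*Proof.* Fix $w$, and introduce the positive semidefinite matrices

$$U:=Z(V-\gamma I)Z+Z^{-1}(V-\gamma I)Z^{-1},\qquad Q:=(Z-Z^{-1})^2.$$

Then $w^{-1}\hat W+w\hat W^{-1}=Q+2I$ and $w^{-1}\hat X+w\hat S=U+\gamma Q+2\gamma I$. Therefore, for every $\beta\ge0$,

$$N_\beta(w)=H+(2\beta\gamma+\beta^2)I+\beta U+\beta\gamma Q,\tag{18}$$

$$M(w)=H+\gamma^2I+\gamma U+\tfrac12\gamma^2Q.\tag{19}$$

For $\beta=(\sqrt2-1)\gamma$ we have $2\beta\gamma+\beta^2=\gamma^2$. Thus (a) implies (b).

Assume (b). Subtracting (18) from (19) gives

$$M(w)=N_\beta(w)+(\gamma-\beta)U+\gamma\big(\tfrac12\gamma-\beta\big)Q.$$

Both coefficients are positive, so $M(w)\succeq0$. Suppose that $z^TM(w)z=0$. Then $z^TQz=0$, so $Zz=z$. Next, $z^TUz=0$ gives $Vz=\gamma z$. Consequently $z^THz=z^TZV^2Z^{-1}z=\gamma^2\|z\|^2$, and (19) yields $0=2\gamma^2\|z\|^2$. This proves (c).

Finally, by (17), statement (c) is the strict form of (12) with $\tau=1$. Theorem 3.1 gives $\omega<1$, and Lemma 2.2 gives (d). □

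The sufficiency of (a) alone could also be obtained by bounding below the symmetrized Kronecker product that is discarded in the proof in [14]. Conditions (b) and (c) go further: they allow $H$ to be much more negative in directions in which $w^{-1}\hat X+w\hat S$ is large. We show next that this is the appropriate allowance.

### 3.3. A converse, and optimality of the constants.

For $\beta,w>0$, the *$(\beta,w)$-bordering* of a triple is

$$(X\oplus\beta w,\ \ S\oplus\beta w^{-1},\ \ P\oplus1).$$

Its effect on $\omega$ can be computed exactly. Put

$$\vartheta_\beta(w):=\big\|(V-\beta I)\,\Theta_w\,(V+\beta I)^{-1}\big\|.$$

**LEMMA 3.3.** *The value of $\omega$ for the $(\beta,w)$-bordering is $\max\{\omega,\vartheta_\beta(w)\}$. The bordering is regular if and only if the original triple is regular and $N_\beta(w)\succ0$.*

*Proof.* Bordering replaces $\hat W$ by $\hat W\oplus w$ and $V$ by $V\oplus\beta$. The new operator $\mathcal T$ acts by

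$$\begin{pmatrix}K&k\\k^T&k_0\end{pmatrix}\longmapsto\begin{pmatrix}\mathcal TK&\Theta_wk\\-k^T\Theta_w&0\end{pmatrix}.$$

The square of the quotient in (8) therefore becomes

$$\frac{\|\mathcal C_V\mathcal TK\|_F^2+2\|(V-\beta I)\Theta_wk\|^2}{\|\mathcal L_VK\|_F^2+2\|(V+\beta I)k\|^2+4\beta^2k_0^2}.$$

Its maximum is $\max\{\omega^2,\vartheta_\beta(w)^2\}$. By (14), $\vartheta_\beta(w)<1$ if and only if $N_\beta(w)\succ0$. Now apply Lemma 2.2. □

Stable regularity refers to the borderings with $\beta=\gamma$ and $w\in\Lambda(\hat W)$. Let $\bar\omega$ be the largest value of $\omega$ among them. By the lemma,

$$\bar\omega=\max\{\omega,\vartheta\},\qquad\text{where}\quad\vartheta:=\max_{w\in\Lambda(\hat W)}\vartheta_\gamma(w),$$

and the triple is stably regular exactly when $\bar\omega<1$.

The matrix $N_\beta(w)$ is continuous and strictly increasing in $\beta\ge0$. Hence, for $\beta>0$, all the matrices $N_\beta(w)$ with $w\in\Lambda(\hat W)$ are positive definite if and only if $\beta>\beta_*$. It follows that

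$$\text{stably regular}\iff\text{regular and }\beta_*<\gamma.\tag{20}$$

We shall test our constants on the following triples of order two. For $0<\theta<1<r$, let

$$P=I,\qquad W=\begin{pmatrix}1&\theta\\\theta&1\end{pmatrix},\qquad V=\begin{pmatrix}1&0\\0&r\end{pmatrix}.\tag{21}$$

Here $\gamma=1$. For symmetric $K$, the $(1,2)$ entry of $\mathcal TK$ is $\theta(K_{22}-K_{11})/2$. The square of the quotient in (8) is thus

$$\frac{\theta^2(r-1)^2(K_{11}-K_{22})^2/2}{4K_{11}^2+4r^2K_{22}^2+2(1+r)^2K_{12}^2},$$

which we maximize by the Cauchy-Schwarz inequality. Also, $\Theta_{1\mp\theta}=\pm\theta\,q_\pm q_\pm^T$, where $q_\pm=(1,\pm1)^T/\sqrt2$. We find

$$\omega^2=\frac{\theta^2(r-1)^2}{8}\Big(1+\frac1{r^2}\Big),\qquad \vartheta^2=\frac{\theta^2(r-1)^2}{16}\Big(1+\frac4{(r+1)^2}\Big).\tag{22}$$

With $\Sigma:=\mathrm{Diag}(1,-1)$ we have $\Sigma W^{-1}\Sigma=W/(1-\theta^2)$. Taking square roots gives $W^{1/2}\Sigma W^{-1/2}=W\Sigma/\sqrt{1-\theta^2}$. So (7) yields

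$$XS=\frac{r^2+1}{2}\,I-\frac{r^2-1}{2\sqrt{1-\theta^2}}\begin{pmatrix}1&-\theta\\\theta&-1\end{pmatrix}.\tag{23}$$

In particular,

$$\lambda_{\min}(H)\to1-c^2/4\qquad\text{if }r\to\infty\text{ and }r\theta\to c.\tag{24}$$

For $r\ge4$, define $\theta_r\in(0,1)$ by

$$\theta_r^2:=\frac{8r^2}{(r-1)^2(r^2+1)}.$$

With $\theta=\theta_r$ we have $\omega=1$, so the triple is not regular. We call these the *critical triples*. Note that $r\theta_r\to2\sqrt2$.

**THEOREM 3.4.** *Every triple satisfies the implications (6) and the inequalities*

$$\vartheta\le\bar\omega\le\sqrt2\,\vartheta.\tag{25}$$

*None of the four constants in (6) and (25) can be improved. Moreover, for every $\epsilon>0$ there is a triple of order two, with $P=I$, that is not regular and satisfies both $\beta_*\le(\sqrt2-1+\epsilon)\gamma$ and $H\succeq-(1+\epsilon)\gamma^2I$.*

*Proof.* The implications (6) follow from Theorem 3.2 and (20).

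For $v\ge\gamma$ we have $(v+\gamma)^2\le2g(v)$. Thus, for $w\in\Lambda(\hat W)$,

$$\Theta_wp(V)\Theta_w\preceq\vartheta^2(V+\gamma I)^2\preceq2\vartheta^2g(V).$$

Theorem 3.1 gives $\omega\le\sqrt2\,\vartheta$, and (25) follows.

Let $r\to\infty$ along the critical triples. Then $\omega=1$, while $\vartheta\to1/\sqrt2$ by (22). Hence $\sqrt2$ is optimal in (25). By (24), $\lambda_{\min}(H)\to-1$. If $\beta>\sqrt2-1$, then $2\beta+\beta^2>1$, and (18) shows that $\beta_*\le\beta$ for large $r$. This proves the last assertion, and with it the optimality of $\sqrt2-1$.

For the remaining two constants, take (21) with $\theta=\sqrt6/r$. By (24) we can fix $r$ so large that $-1<\lambda_{\min}(H)<0$. By Theorem 3.2 this triple is regular and $0<\beta_*\le\sqrt2-1$. Form its $(\beta,w)$-bordering, with $\beta_*<\beta<1$ and $w\in\Lambda(W)$.

The new triple is regular by Lemma 3.3. It has the same set $\Lambda(\hat W)$. It also has the same $\beta_*$, because each matrix (5) merely acquires a positive $1\times1$ block. Its value of $\gamma$ is $\beta$. By (20) it is stably regular, and $\beta_*/\gamma\to1$ as $\beta\downarrow\beta_*$.

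Finally, the value of $\vartheta$ for the new triple equals $\max_{w\in\Lambda(W)}\vartheta_\beta(w)$ for the old one. By (14) and the definition of $\beta_*$, this tends to 1 as $\beta\downarrow\beta_*$. Since $\vartheta\le\bar\omega<1$, we obtain $\bar\omega/\vartheta\to1$. □

A bordering with $\beta=\gamma$ and $w\in\Lambda(\hat W)$ preserves the sets $\Lambda(XS)$ and $\Lambda(\hat W)$ and the norm of $\hat X\hat S-\hat S\hat X$. It also preserves the extreme eigenvalues of $H$, since the real eigenvalue $\gamma^2$ of $\hat X\hat S$ lies between them. Any sufficient condition for regularity that uses only these data, and is valid for all $n$, must therefore imply $\beta_*<\gamma$. In this sense, no such condition can admit a shift more than $1+\sqrt2$ times that of Theorem 3.2(b).

## 4. Some classes of scalings.

### 4.1. Nearly commuting iterates.

Scalings for which $\hat X$ and $\hat S$ commute always give a well-defined direction [9], [14, Theorem 3.2]. The next result shows that commutativity is needed only up to a tolerance that depends on neither $n$ nor $\kappa(XS)$.

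**THEOREM 4.1.** *If $\|\hat X\hat S-\hat S\hat X\|<8\lambda_{\min}(XS)$, then condition (c) of Theorem 3.2 holds, and the triple is regular. Regularity can fail if 8 is replaced by 24.*

*Proof.* Put $\Omega:=\hat X\hat S-\hat S\hat X$ and fix $w>0$. Since $2J^2=2I+\frac12Q$ and $V^2\succeq\gamma^2I$, equation (19) gives

$$M(w)\succeq(H-V^2)+2\gamma^2J^2.\tag{26}$$

Use an orthonormal basis in which $Z=\mathrm{Diag}(z_i)$. Then $J=\mathrm{Diag}(c_i)$, where $c_i:=(z_i+z_i^{-1})/2$. By (7),

$$(H-V^2)_{ij}=\frac{(z_i-z_j)^2}{2z_iz_j}(V^2)_{ij},\qquad \Omega_{ij}=\frac{z_i^2-z_j^2}{z_iz_j}(V^2)_{ij}.$$

With $\circ$ denoting the entrywise product, it follows that

$$J^{-1}(H-V^2)J^{-1}=\tfrac12\,\Phi\circ\Omega,\qquad \Phi_{ij}:=\frac{z_i-z_j}{(z_i+z_j)\,c_ic_j}.\tag{27}$$

By the lemma in the appendix, this matrix has norm at most $\|\Omega\|/4<2\gamma^2$. Now (26) gives $M(w)\succ0$.

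The critical triple with $r=5$ has $\theta^2=25/52$ and $\gamma=1$. By (23), its commutator has norm $(r^2-1)\theta/\sqrt{1-\theta^2}=40/\sqrt3<24$. □

No tolerance independent of $n$ can be deduced from $H\succeq0$, or even from Theorem 3.2(a). The obstacle is the logarithmic growth familiar from Kahan's work [4]. To see it, let $\epsilon>0$, take $t$ large, and put $P=I$, $W=\mathrm{Diag}(t^2,t^4,\dots,t^{2n})$ and

$$(V^2)_{ii}=1,\qquad (V^2)_{ij}=-\frac{\epsilon}{(i-j)(t^{i-j}-t^{j-i})}\quad(i\ne j).$$

Then $\Omega_{ij}=-\epsilon/(i-j)$ for $i\ne j$. Hilbert's inequality [2] states that the matrix with zero diagonal and off-diagonal entries $1/(i-j)$ has norm at most $\pi$. So $\|\Omega\|\le\pi\epsilon$.

As $t\to\infty$, we have $\gamma\to1$ and $H_{ij}\to-\epsilon/(2|i-j|)$ for $i\neq j$. The Rayleigh quotient of $H$ at the vector of ones tends to $1-\epsilon\sum_{k=2}^n1/k$, which is unbounded below as $n$ grows. A bordering with large $\beta$ then makes $\kappa(XS)$ as large as we wish, without changing $\gamma$, $\|\Omega\|$ or $\lambda_{\min}(H)$.

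### 4.2. Inexact Nesterov-Todd scalings.

Put $r:=\kappa(XS)^{1/2}$ and $\rho:=\kappa(\hat W)^{1/2}$. Thus $\rho$ is the spectral condition number of $PW^{1/2}$. It equals one exactly when $P^TP$ is a multiple of $W^{-1}$.

**THEOREM 4.2.** *Every triple satisfies*

$$\omega\le\frac{\rho-1}{\rho+1}\Big(1+\frac{r-1}{\sqrt2}\Big).\tag{28}$$

*In particular, it is regular if $(r-1)(\rho-1)<2\sqrt2$. The constant $2\sqrt2$ cannot be increased.*

*Proof.* Put $\delta:=(\rho-1)/(\rho+1)=\tanh(\frac12\ln\rho)$, and let $w\in\Lambda(\hat W)$. The eigenvalues of $\Theta_w$ are $\tanh(\frac12\ln(w_i/w))$. They lie in an interval $[-\tanh s,\tanh t]$, where $s,t\ge0$ and $s+t=\ln\rho$.

By concavity of $\tanh$ on $[0,\infty)$, this interval has half-length at most $\delta$. It contains zero, so its midpoint $\theta_0$ satisfies $|\theta_0|\le\delta$. Hence $\Theta_w=\theta_0I+\Theta'$ with $\|\Theta'\|\le\delta$. On $\Lambda(V)$ we have $p\le g$ and $g\ge2\gamma^2$, and also $\|V-\gamma I\|=\gamma(r-1)$. Therefore

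$$\|(V-\gamma I)\,\Theta_w\,g(V)^{-1/2}\|\le\delta+\delta\,\frac{r-1}{\sqrt2}.$$

Theorem 3.1 now gives (28). The right side of (28) is less than one exactly when $(r-1)(\rho-1)<2\sqrt2$.

For the critical triples, $\rho=\sqrt{(1+\theta_r)/(1-\theta_r)}$, so $(r-1)(\rho-1)\to2\sqrt2$. □

Together with Theorem 2.3, inequality (28) bounds the error in the direction caused by an inexact NT scaling, whenever $(r-1)(\rho-1)<2\sqrt2$. For comparison, $2\hat W^{1/2}H\hat W^{1/2}=\hat WV^2+V^2\hat W$, and Strang's bound for Jordan products [12] gives $H\succ0$ when $(r-1)(\rho-1)<2$. By (24), the condition $H\succeq0$ can yield no constant larger than 2.

Table 1 collects the constants.

| Hypothesis | Constant $c$ available from $H\succeq0$ | Constant $c$ proved here | Optimality |
|---|---|---|---|
| $\beta_*\le c\gamma$ | $0$ | $\sqrt2-1$ | optimal |
| $H\succeq-c\gamma^2I$ | $0$ | $1$ | optimal |
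| $(r-1)(\rho-1)<c$ | $2$ | $2\sqrt2$ | optimal |
| $\Vert\hat X\hat S-\hat S\hat X\Vert<c\gamma^2$ | no $c>0$ valid for all $n$ | $8$ | false for $c=24$ |

TABLE 1. *Sufficient conditions for regularity.*

### 4.3. Triples with a prescribed product.

The matrix $H$, the eigenvalues of $XS$ and the commutator $\Omega$ are all functions of $PXSP^{-1}=\hat X\hat S$. This product is always diagonalizable with positive eigenvalues. Condition (c) of Theorem 3.2 places no further restriction on it.

**THEOREM 4.3.** *Let $Y\in\mathbb R^{n\times n}$ be diagonalizable with positive eigenvalues. There are $X,S\succ0$ with $XS=Y$ such that $(X,S,I)$ satisfies condition (c) of Theorem 3.2.*

*Proof.* Write $Y=TV_0^2T^{-1}$, with $T$ real and $V_0$ diagonal and positive definite. For $\epsilon>0$ put

$$L:=\mathrm{Diag}(\epsilon,\epsilon^2,\dots,\epsilon^n),\qquad G:=TL,\qquad X:=GV_0G^T,\qquad S:=G^{-T}V_0G^{-1}.$$

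Then $XS=Y$ and $W=GG^T$. The matrix $O:=W^{-1/2}G$ is orthogonal, and

$$O^TVO=V_0,\qquad O^TWO=L\,T^TT\,L.$$

Let $q_1,\dots,q_n$ be orthonormal eigenvectors of $O^TWO$, in order of decreasing eigenvalue, and let $\epsilon\to0$. The $k$th compound matrix of $O^TWO$, divided by $\epsilon^{k(k+1)}$, tends to a multiple of the orthogonal projector onto $e_1\wedge\dots\wedge e_k$. The multiple is the leading principal minor of $T^TT$ of order $k$, which is positive. Since $q_1\wedge\dots\wedge q_k$ is a dominant eigenvector of the compound matrix, the span of $q_1,\dots,q_k$ tends to that of $e_1,\dots,e_k$. This holds for every $k$, so $q_kq_k^T\to e_ke_k^T$.

Now $O^T\Theta_wO$ is a combination of the $q_kq_k^T$ with coefficients in $(-1,1)$. It therefore differs by $o(1)$ from a diagonal matrix of norm at most one, uniformly in $w$. Consequently

$$\|(V-\gamma I)\,\Theta_w\,g(V)^{-1/2}\|\le\max_{v\in\Lambda(V_0)}\sqrt{p(v)/g(v)}+o(1).$$

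The maximum does not depend on $\epsilon$. It is less than one, since $g(v)-p(v)=4\gamma v-2\gamma^2>0$. By (17), condition (c) holds for small $\epsilon$. □

In particular, take for $Y$ the product (23) of a critical triple. We obtain a triple certified by Theorem 3.2(c) that has the same product as a triple that is not regular. No valid sufficient condition depending only on $PXSP^{-1}$ can certify it.

## Appendix.

We prove the estimate used in Theorem 4.1. The method, which represents the multiplier as a matrix of inner products, goes back to Schur; see [3, Chapter 5].

**LEMMA A.1.** *Let $z_1,\dots,z_n>0$, let $c_i=(z_i+z_i^{-1})/2$, and let $\Phi$ be given by (27). Then $\|\Phi\circ B\|\le\frac12\|B\|$ for all $B\in\mathbb R^{n\times n}$.*

*Proof.* Put $\alpha:=1+\sqrt2$ and

$$\varphi_i:=\sqrt{\alpha/2}\,(z_i-1),\qquad\psi_i:=(z_i+1)/\sqrt{2\alpha}.$$

Then $\varphi_i\psi_j-\psi_i\varphi_j=z_i-z_j$. In $L^2((0,\infty);\mathbb R^2)$ define

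$$\xi_i(t):=c_i^{-1}e^{-z_it}(\varphi_i,\psi_i),\qquad\eta_j(t):=c_j^{-1}e^{-z_jt}(\psi_j,-\varphi_j).$$

These satisfy $\langle\xi_i,\eta_j\rangle=\Phi_{ij}$. Since $(z_i\pm1)^2/(2z_i)=c_i\pm1$,

$$\|\xi_i\|^2=\|\eta_i\|^2=\frac{\alpha(c_i-1)+\alpha^{-1}(c_i+1)}{2c_i^2}=\frac{\sqrt2\,c_i-1}{c_i^2}=\frac12-\frac{(c_i-\sqrt2)^2}{2c_i^2}\le\frac12 .$$

Let $x,x'\in\mathbb R^n$ be unit vectors. Apply the definition of $\|B\|$ for each $t$ and each of the two coordinates, and then use the Cauchy-Schwarz inequality. This gives

$$|x^T(\Phi\circ B)x'|=\Big|\sum_{i,j}B_{ij}\langle x_i\xi_i,x'_j\eta_j\rangle\Big|\le\|B\|\Big(\sum_ix_i^2\|\xi_i\|^2\Big)^{1/2}\Big(\sum_j(x'_j)^2\|\eta_j\|^2\Big)^{1/2}\le\tfrac12\|B\|.\qquad\square$$

## REFERENCES

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results, *SIAM J. Optim.*, 8 (1998), pp. 746–768.

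[2] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, Cambridge, 1952.

[3] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, Cambridge, 1991.

[4] W. Kahan, Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$, *Proc. Amer. Math. Soc.*, 39 (1973), pp. 235–241.

[5] G. P. McCormick, Computability of global solutions to factorable nonconvex programs: Part I, *Math. Programming*, 10 (1976), pp. 147–175.

[6] R. D. C. Monteiro, Primal-dual path-following algorithms for semidefinite programming, *SIAM J. Optim.*, 7 (1997), pp. 663–678.

[7] R. D. C. Monteiro, Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions, *SIAM J. Optim.*, 8 (1998), pp. 797–812.

[8] R. D. C. Monteiro and P. R. Zanjácomo, A note on the existence of the Alizadeh-Haeberly-Overton direction for semidefinite programming, *Math. Programming*, 78 (1997), pp. 393–396.

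[9] R. D. C. Monteiro and Y. Zhang, A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming, *Math. Programming*, 81 (1998), pp. 281–299.

[10] Yu. Nesterov and M. J. Todd, Primal-dual interior-point methods for self-scaled cones, *SIAM J. Optim.*, 8 (1998), pp. 324–364.

[11] M. Shida, S. Shindoh, and M. Kojima, Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP, *SIAM J. Optim.*, 8 (1998), pp. 387–396.

[12] W. G. Strang, Eigenvalues of Jordan products, *Amer. Math. Monthly*, 69 (1962), pp. 37–40.

[13] J. F. Sturm and S. Zhang, Symmetric primal-dual path-following algorithms for semidefinite programming, *Appl. Numer. Math.*, 29 (1999), pp. 301–315.

[14] M. J. Todd, K. C. Toh, and R. H. Tütüncü, On the Nesterov-Todd direction in semidefinite programming, *SIAM J. Optim.*, 8 (1998), pp. 769–796.

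[15] L. Tunçel and H. Wolkowicz, Strengthened existence and uniqueness conditions for search directions in semidefinite programming, *Linear Algebra Appl.*, 400 (2005), pp. 31–60.

[16] Y. Zhang, On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming, *SIAM J. Optim.*, 8 (1998), pp. 365–386.
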